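\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\de}{\,\mathrm{d}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Does Bias Still Help When Effort Buys Precision?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal delegates a decision to an agent who has a constant bias and acquires information at a convex cost. Losses are quadratic. Ball and Gao show that the principal can gain from the bias when effort raises the chance that an all-or-nothing experiment succeeds. We suppose instead that effort scales the distribution of the agent's posterior mean, as it does when he chooses the precision of a normal signal about a normal state. If this distribution is symmetric and log-concave, then bias never helps, whatever the convex cost, and even if the principal can offer lotteries. Among real-analytic log-concave densities, symmetry is also necessary for this conclusion. For single-peaked densities with a mode below the mean, a small upward bias strictly helps if the elasticity of effort is at most two and the principal would restrict an unbiased agent.
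\end{abstract}

\section{Introduction}

Leaders choose their advisors. The ally principle says that they should choose advisors who share their preferences. \citet{BG} give a reason not to. To make an advisor do research, the leader may forbid the decision that he would take if his research failed. This punishment falls on the leader too, but it costs her less if the two disagree about that decision. A slightly biased advisor can therefore be better than an ally.

In that argument, research either reveals the state or reveals nothing. Much research is not like this. A pollster who interviews more people obtains a more precise estimate, and there is no event in which the poll fails. Ball and Gao note that their intuition depends on the chance that the agent learns little. Whether their conclusion depends on it is another matter. A principal who faces the pollster may still ban moderate decisions in order to encourage effort, and she might use his bias to make the ban cheaper. Can she?

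We keep the setting of Ball and Gao's result, with quadratic losses, constant bias, and a convex cost of effort. Effort has the same meaning as in their model: it is proportional to the variance that the agent's information explains. The difference is that effort now stretches the distribution of the agent's posterior mean without changing its shape. Normal learning is the leading example.

The answer depends on that shape. Theorem~\ref{thm:ally} says that if it is symmetric and log-concave, then an unbiased agent is best. The result is global. It covers every level of bias, every admissible cost function, and every menu of lotteries, including the cases in which the optimal delegation set has a gap. With full support, a given bias costs the principal a share of the value of delegation that is bounded away from zero over all cost functions. In particular, the benefit from bias disappears under normal learning.

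The benefit returns under other shapes, even though research never fails outright. Theorem~\ref{thm:skew} considers single-peaked densities whose mode lies below the mean. If the elasticity of effort is at most two and the principal would restrict an unbiased agent, then a small upward bias helps and a small downward bias hurts. Theorem~\ref{thm:iff} gives an exact characterization among real-analytic log-concave densities: an unbiased agent is best for every cost function if and only if the density is symmetric. Proposition~\ref{prop:peak} shows that log-concavity cannot be weakened to single-peakedness in Theorem~\ref{thm:ally}.

Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:model} sets out the model, and Section~\ref{sec:problems} reduces each menu to three statistics. Section~\ref{sec:no} shows when bias cannot help, and Section~\ref{sec:yes} shows when it can. Section~\ref{sec:conc} concludes. Appendix~\ref{sec:proofs} contains the proofs.

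\subsection{Related literature}\label{sec:lit}

The delegation problem is due to \citet{Hol}. \citet{MS} and \citet{AM} show that gaps can be optimal when an informed agent responds too little to the state. \citet{BM} discuss the ally principle and its limits.

The two closest papers add costly learning. \citet{Sz} shows that a gap around the prior mean can motivate an unbiased agent. \citet[Theorem 3]{BG} show that, with all-or-nothing learning and a symmetric state, a small bias helps if $c'(e_0)/c''(e_0)>1-e_0$, where $c$ is the cost function and $e_0$ is effort under full discretion. Their proof translates the delegation set together with the bias, which leaves effort unchanged. We use that device in each of our positive results. It cannot show that bias is useless, since that requires a bound on every mechanism that could be offered to a biased agent.

To obtain such a bound, we write a Lagrangian as a weighted integral of the agent's indirect utility. This technique, and the description of lotteries by their means and variances, come from \citet{KM}; see also \citet{KK} and \citet[Lemma 2]{BG}. Our use of log-concavity to locate the gap is in the spirit of uniqueness theorems for optimal quantizers \citep{Kie}.

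Misalignment can encourage learning through other channels. In \citet{CK} and \citet{ASS}, it does so when the agent advises a principal who cannot commit. In \citet{Ili}, a rationally inattentive agent chooses among finitely many actions, and the principal hires someone whose prior is less decided than her own. \citet{ER} compare contrarian and conformist advisers, with an answer that depends on the shape of the prior. \citet{Wu} studies incentives for precision when transfers can depend on the state. Here the principal has no transfers, but she commits to the best delegation set for each agent.

\section{Model}\label{sec:model}

\subsection{Delegation setting}

A principal (she) delegates a decision $y\in\R$ to an agent (he). The state $\theta$ has mean zero and finite variance. Utilities from the decision are
\[
u_P(y,\theta)=-(y-\theta)^2,\qquad u_A(y,\theta)=-(y-\theta-\beta)^2,
\]
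where the bias $\beta\in\R$ is commonly known. The principal first commits to a nonempty closed \emph{delegation set} $D\subseteq\R$. The agent then privately chooses effort $e\in[0,1)$, privately observes a signal, and picks a decision from $D$.

Effort costs the agent $c(e)$. A \emph{cost function} is continuously differentiable on $[0,1)$, has a continuous and strictly positive second derivative on $(0,1)$, and satisfies
\[
c(0)=0,\qquad 0\le c'(0)<1,\qquad \lim_{e\uparrow1}c'(e)=\infty .
\]
This class contains all the cost functions in \citet{BG}.

For our negative result we let the principal offer lotteries. Only the mean and variance of a lottery matter, so a \emph{menu} is a nonempty closed set of mean--variance pairs in $\R\times[0,\infty)$. A delegation set is a menu in which every variance is zero. For a menu $M$ and $s>0$, write
\[
\beta+sM=\{(\beta+sz,\,s^2v):(z,v)\in M\}.
\]

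\subsection{Information technology}

Fix a random variable $Z$ with mean zero, density $g$, and distribution function $G$. Choose units so that $\Var Z=1$. If the agent exerts effort $e$, then his posterior mean is distributed as
\[
\sqrt e\,Z .
\]
Thus $e$ is the variance explained by his signal. The same is true in \citet{BG} when $\Var\theta=1$, but there the posterior mean equals $\theta$ with probability $e$ and equals zero otherwise.

We assume that $\theta$ is distributed as $Z$ or as a mean-preserving spread of $Z$, so that the required signals exist \citep{Str}. Here are two examples.

\paragraph{Normal learning} The state is standard normal, and the agent observes it with independent normal noise of precision $\tau$. Then $Z$ is standard normal and $e=\tau/(1+\tau)$. A cost of $K\in(0,1)$ per unit of precision gives $c(e)=Ke/(1-e)$.

\paragraph{Fresher data} The state follows a stationary autoregression, and effort buys a more recent observation $\theta'$. That is, $\theta=\sqrt e\,\theta'+\varepsilon$, where $\varepsilon$ is an independent innovation with mean zero. Then $Z$ has the stationary distribution. This distribution can be skewed; centered exponential and gamma distributions are possible \citep{GL}.

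\medskip
Let $\hat e=(c')^{-1}$ and $e_0=\hat e(1)$. An agent with full discretion chooses effort $e_0$. The \emph{elasticity of effort} with respect to its marginal return is
\[
\eta(e)=\frac{c'(e)}{e\,c''(e)} .
\]

\section{The players' problems}\label{sec:problems}

\subsection{Agent's problem}

For a menu $M$ and a posterior mean $t$, let
\[
\ell(t)=\min_{(z,v)\in M}\ (z-t)^2+v .
\]
Let $(z(t),v(t))$ be a minimizer, and call $w(t)=z(t)-t$ the \emph{distortion}. We use two facts throughout. First, $\sqrt{\ell(t)}$ is the distance from $(t,0)$ to the set $\{(z,\sqrt v):(z,v)\in M\}$. Hence $\sqrt\ell$ is $1$-Lipschitz and $|w(t)|\le\sqrt{\ell(0)}+|t|$. Second, $\ell(t)-t^2$ is concave with supergradient $-2z(t)$. Hence, outside a countable set, $w$ is continuous and $\ell'=-2w$.

Three statistics of $M$ matter:
\[
J=\E[\ell(Z)],\qquad m=\E[w(Z)],\qquad \kappa=\E[Zw(Z)].
\]
We call them the \emph{loss}, the \emph{mean distortion}, and the \emph{incentive}.

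Suppose that an agent with bias $\beta$ is offered $\beta+sM$. Up to a constant, his payoff from effort $e$ is
\begin{equation}\label{eq:agent}
e-s^2\E\bigl[\ell(\sqrt e\,Z/s)\bigr]-c(e).
\end{equation}
This payoff does not depend on $\beta$. It is continuous on $[0,1)$ and, by dominated convergence, differentiable on $(0,1)$. Its derivative tends to $-\infty$ as $e\uparrow 1$, so an optimal effort exists.

Any menu that induces effort $e>0$ can be written as $\beta+\sqrt e\,M$. We call $M$ its \emph{normalization}. The agent's first-order condition is then
\begin{equation}\label{eq:foc}
c'(e)=1+\kappa .
\end{equation}
Condition \eqref{eq:foc} is necessary. It need not be sufficient, because \eqref{eq:agent} need not be concave. It is sufficient for one family of sets. Let
\[
H(a,r)=\R\setminus(a-r,a+r)
\]
be the delegation set with a single \emph{gap} of center $a$ and radius $r\ge0$. The \emph{centered} set $H(0,r)$ has loss and incentive
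\[
J_r=\E\bigl[(r-|Z|)_+^2\bigr],\qquad \kappa_r=\E\bigl[|Z|\,(r-|Z|)_+\bigr].
\]

\begin{lem}[Centered gaps]\label{lem:centered}
If $c'(e)=1+\kappa_r$, then $e$ is the unique optimal effort for an unbiased agent who is offered $\sqrt e\,H(0,r)$.
\end{lem}

\subsection{Principal's problem}

We measure the principal's payoff relative to taking the decision $0$ herself. If the menu $\beta+\sqrt e\,M$ induces effort $e>0$, this payoff is
\begin{equation}\label{eq:U}
U=e(1-J)-2\beta\sqrt e\,m-\beta^2=e\,(1-J-2bm-b^2),\qquad b=\beta/\sqrt e .
\end{equation}
If a menu induces no effort, then $U\le0$. Let $V(\beta)$ be the supremum of $U$ over all delegation sets and all efforts that are optimal for the agent. Let $\bar V(\beta)\ge V(\beta)$ be the same supremum over all menus.

Full discretion gives $V(0)\ge e_0$. The next lemma says when the principal can do better. It is the counterpart, for our technology, of Szalay's condition for a gap.

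\begin{lem}[Restricting an unbiased agent]\label{lem:small}
Suppose that $g$ is positive and continuously differentiable near some point $t$, and that
\begin{equation}\label{eq:small}
\eta(e_0)\left(1+\frac{t\,g'(t)}{g(t)}\right)>2 .
\end{equation}
Then $V(0)>e_0$.
\end{lem}

For example, under normal learning with cost $K$ per unit of precision, \eqref{eq:small} holds at $t=0$ if $16/25<K<1$.

\section{When bias cannot help}\label{sec:no}

\subsection{The ally principle}

\begin{thm}[No benefit from bias]\label{thm:ally}
Suppose that $g$ is symmetric and log-concave.
\begin{enumerate}
\item For every cost function, a centered set is optimal among all menus for an unbiased agent, and
\[
\bar V(0)=V(0)=\max_{0\le r\le2}\ (1-J_r)\,\hat e(1+\kappa_r).
\]
\item For every cost function and every $\beta$, we have $\bar V(\beta)\le V(0)$.
\item If $g$ is positive on $\R$, then for each $\beta\ne0$ there is a $\delta>0$, depending only on $g$ and $\beta$, such that $\bar V(\beta)\le(1-\delta)V(0)$ for every cost function.
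\end{enumerate}
\end{thm}

Part 3 covers the normal, logistic, and Laplace distributions. Part 2 also covers the uniform distribution. So take a uniform state, a uniform $Z$, and any cost function that satisfies Ball and Gao's condition. Their technology and ours then explain the same variance at the same cost, yet bias helps under theirs and not under ours.

Equation \eqref{eq:U} shows where the technologies differ. With all-or-nothing learning, there is an atom at the center of the gap, and the whole atom goes to the lower endpoint. The mean distortion is negative, and a small upward bias corrects it. Without the atom, a centered gap has no mean distortion.

This observation does not prove the theorem. The principal could move the gap off center, create a mean distortion on purpose, and hire an agent whose bias cancels it. With the best bias, her normalized loss is $J-m^2$ rather than $J$. This expression is concave in $(J,m)$, so symmetry of the problem does not imply symmetry of the solution. Indeed, in Proposition~\ref{prop:peak} below, $g$ is symmetric and moving the gap is profitable.

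\subsection{Why the principal does not offset the bias}

Fix the normalized bias $b\ge0$, and put a price $2\lambda$ on the incentive. Consider the auxiliary problem
\begin{equation}\label{eq:aux}
\Lambda(\lambda,b)=\inf_M\ \bigl\{J+2bm+b^2-2\lambda\kappa\bigr\},
\end{equation}
where the infimum is over all menus. Up to a constant, this is the problem of delegating to an informed agent whose favorite decision is $Z+b$, when the principal's favorite is $(1+\lambda)Z$. The two agree when $Z$ equals
\[
q=b/\lambda .
\]

\begin{lem}[One gap]\label{lem:one}
Suppose that $g$ is positive on $\R$, log-concave, and maximized at $0$. If $\lambda>1$ and $b\ge0$, then the infimum in \eqref{eq:aux} is attained by a set $H(a,r)$ with $r>0$.
\end{lem}

\begin{lem}[Partial correction]\label{lem:partial}
If in addition $g$ is symmetric, then every such minimizer satisfies
\[
0\le a\le q\qquad\text{and}\qquad m+b\ \ge\ b\,G(-1-\lambda-b).
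\]
\end{lem}

Lemma~\ref{lem:partial} is the main step. The center of the gap lies between the prior mean and the point of agreement. The principal may move the gap to counter the bias, but never far enough to cancel it: the mean decision $m+b$ remains positive whenever $b>0$. By the envelope theorem, the derivative of $\Lambda$ in $b$ is $2(m+b)$. So in the auxiliary problem each further unit of bias is harmful.

To return to the original problem, we choose the price that supports a given centered gap. Let $\lambda_0=1$, and for $r>0$ let
\[
\lambda_r=\frac{r}{\E\bigl[|Z|\bigm| |Z|<r\bigr]}-1 .
\]
Also let $\Gamma(\lambda,b)=\int_0^b2s\,G(-1-\lambda-s)\de s$.

\begin{lem}[Cost of incentives]\label{lem:key}
Suppose that $g$ is positive on $\R$, symmetric, and log-concave. Then $\lambda_r$ is nondecreasing on $[0,\infty)$. For every menu and all $b,r\ge0$,
\[
J+2bm+b^2\ \ge\ J_r+2\lambda_r(\kappa-\kappa_r)+\Gamma(\lambda_r,b).
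\]
\end{lem}

Take any menu that gives a biased agent a positive incentive, and match that incentive with a centered gap. By Lemma~\ref{lem:centered}, an unbiased agent who faces this gap works equally hard. By Lemma~\ref{lem:key}, his decisions are better. For the biased agent we use \eqref{eq:foc} only as a necessary condition, so we never assume that the first-order approach is valid.

\section{When bias helps}\label{sec:yes}

We now relax each hypothesis of Theorem~\ref{thm:ally}. Say that $g$ is \emph{single-peaked at} $t^*$ if it is nondecreasing to the left of $t^*$ and nonincreasing to the right. Recall that the mean of $Z$ is zero.

\begin{thm}[Bias away from the mode]\label{thm:skew}
Suppose that $g$ is single-peaked at some $t^*<0$, that $\eta(e)\le2$ for all $e\ge e_0$, and that $V(0)>e_0$. Let
\[
\bar\beta=\frac{\sqrt{V(0)}}{|t^*|}\,\log\frac{V(0)}{e_0}.
\]
Then $V(\beta)\ge V(0)+\beta(\bar\beta-\beta)>V(0)$ for all $\beta\in(0,\bar\beta)$. Moreover, $V(\beta)<V(0)$ for all negative $\beta$ sufficiently close to zero.
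\end{thm}

Under the elasticity bound, a restriction is worthwhile only because of the decisions that it removes between the mode and the mean. The density is falling in that region. More of the affected types are therefore pushed down than up, and an upward bias corrects the resulting distortion. The proof shows that \emph{every} set that improves on full discretion has a negative mean distortion, so there is no need to find the optimal set.

The hypotheses can be checked from primitives using Lemma~\ref{lem:small}. Consider the marginal costs
\begin{equation}\label{eq:cK}
c'(e)=\frac{K\sqrt e}{1-e},\qquad\text{for which}\qquad \eta(e)=\frac{2(1-e)}{1+e}\le2 .
\end{equation}
If $Z+1$ is standard exponential, then $t^*=-1$ and $tg'(t)/g(t)=-t$ on $(-1,\infty)$. Condition \eqref{eq:small} holds at some $t$ whenever $\eta(e_0)>1$. So the principal strictly prefers a small upward bias whenever $K>2/\sqrt3$.

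A difference between mode and mean is only one kind of asymmetry. For analytic log-concave densities, every kind produces a benefit under some cost function.

\begin{thm}[Symmetry is necessary and sufficient]\label{thm:iff}
Suppose that $g$ is log-concave and real analytic on $\R$. Then $V(\beta)\le V(0)$ for every $\beta$ and every cost function if and only if $g$ is symmetric.
\end{thm}

The difficult case is the one in which the mode equals the mean. We show that if arbitrarily small optimal gaps have no mean distortion, then no small centered gap has any, and this forces symmetry.

Finally, we keep symmetry and drop log-concavity. For $k\in(0,1]$, let
\begin{equation}\label{eq:power}
g(t)=\frac{k\,|t|^{k-1}}{2S^k}\quad\text{for }0<|t|\le S,\qquad S=\sqrt{\frac{k+2}{k}} .
\end{equation}
These distributions are symmetric, single-peaked, and atomless. The case $k=1$ is uniform, and there bias never helps.

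\begin{prop}[A sharp peak]\label{prop:peak}
Let $g$ be given by \eqref{eq:power} with $k<1$. If $\eta(e_0)>2/k$, then $V(\beta)>V(0)$ for all nonzero $\beta$ sufficiently close to zero.
\end{prop}

Within this family, the ally principle holds for all cost functions exactly when the density is log-concave.

\section{Conclusion}\label{sec:conc}

Whether a principal should hire an ally depends on how the agent learns, and not only on how much he learns and at what cost. With quadratic losses and a constant bias, the bias is useful when it corrects an average distortion that the principal creates in providing incentives. All-or-nothing research can lead her to create such a distortion. So can a skewed or sharply peaked distribution of estimates. When effort scales a symmetric log-concave distribution, she gains nothing from one, and an ally is best.

We have compared each biased agent with an unbiased one. We have not shown that $V$ is monotone in $|\beta|$ under the hypotheses of Theorem~\ref{thm:ally}. The auxiliary value in \eqref{eq:aux} is monotone in $b$ under the hypotheses of Lemma~\ref{lem:partial}, but an off-center gap may invite large deviations in effort. Such deviations would also have to be handled in order to allow nonconvex costs.

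\appendix
\section{Proofs}\label{sec:proofs}

For the set $H(a,r)$, we have $\ell(t)=(r-|t-a|)_+^2$, and the mean distortion is
\begin{equation}\label{eq:mar}
m(a,r)=\int_0^r(r-s)\bigl[g(a+s)-g(a-s)\bigr]\de s .
\end{equation}
We use the standard facts that a log-concave density has exponentially decaying tails and that convolution preserves log-concavity. When $g$ is positive and log-concave, it is locally Lipschitz, and we write $\varphi$ for the right derivative of $-\log g$. The function $\varphi$ is nondecreasing.

\subsection{Proof of Lemma \ref{lem:centered}}

Let $\rho=\sqrt e\,r$. By \eqref{eq:agent}, the payoff from effort $e'$ is $\E[h(e'Z^2)]-c(e')$, where $h(x)=x-(\rho-\sqrt x)_+^2$. The derivative $h'(x)=\max\{1,\rho/\sqrt x\}$ is nonincreasing, so the payoff is strictly concave in $e'$. Its derivative at $e$ is $1+\kappa_r-c'(e)=0$.

\subsection{Proof of Lemma \ref{lem:small}}

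Offer the set $H(\sqrt{e_0}\,t,\rho)$, and let $\rho\downarrow0$. At effort $e>0$, the principal gets $e-P(e)$ and the agent gets $e-P(e)-c(e)$, where
\[
P(e)=\int\bigl(\rho-|x-\sqrt{e_0}\,t|\bigr)_+^2\ \frac{g(x/\sqrt e)}{\sqrt e}\de x .
\]
The loss from the gap lies in $[0,\rho^2]$ at every effort, so any optimal effort $e_\rho$ tends to $e_0$. Let $\epsilon=2\rho^3/3$. Then
\[
P(e_\rho)=\frac{\epsilon\,g(t)}{\sqrt{e_0}}+o(\epsilon),\qquad
c'(e_\rho)-1=-P'(e_\rho)=\frac{\epsilon\,[g(t)+tg'(t)]}{2e_0^{3/2}}+o(\epsilon).
\]
Since $1/c''(e_0)=e_0\eta(e_0)$, we get
\[
e_\rho-P(e_\rho)-e_0=\frac{\epsilon}{\sqrt{e_0}}\left[\frac{\eta(e_0)}2\bigl(g(t)+tg'(t)\bigr)-g(t)\right]+o(\epsilon).
\]
By \eqref{eq:small}, this is positive for small $\rho$.

\subsection{Proof of Lemma \ref{lem:one}}\label{sec:one}

\paragraph{Weights} Since $\ell'=-2w$ almost everywhere, integration by parts gives $2m=\int\ell g'$ and $2\kappa=\int\ell\,(tg)'$. The boundary terms vanish because $\ell$ grows at most quadratically. Hence the objective in \eqref{eq:aux} equals $b^2+\int\ell\psi$, where
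\[
\psi(t)=g(t)-\lambda\bigl((t-q)g(t)\bigr)'=g(t)\bigl[1-\lambda+\lambda(t-q)\varphi(t)\bigr].
\]
We have $\int\psi=1$ and $\int(1+t^2)|\psi|<\infty$.

The function $(t-q)\varphi(t)$ is nonincreasing on $(-\infty,0)$, nonpositive on $[0,q]$, and nondecreasing on $(q,\infty)$. It tends to zero as $t\to q$ and to infinity as $|t|\to\infty$. Since $\lambda>1$, the set $\{\psi<0\}$ is a bounded interval with endpoints $t_-\le0\le q<t_+$.

\paragraph{Reduction to a gap} Given a menu, let
\[
y_0=t_--\sqrt{\ell(t_-)},\qquad y_1=t_++\sqrt{\ell(t_+)},\qquad T(t)=\bigl(\min\{t-y_0,\,y_1-t\}\bigr)_+ .
\]
Because $\sqrt\ell$ is $1$-Lipschitz, we have $\sqrt\ell\le T$ on $[t_-,t_+]$ and $\sqrt\ell\ge T$ elsewhere. Therefore $\int T^2\psi\le\int\ell\psi$. The function $T^2$ is the loss function of the set $\R\setminus(y_0,y_1)$.

\paragraph{Existence} Full discretion gives $\int\ell\psi=0$, so we may restrict attention to menus with $\int\ell\psi\le0$. Let $h=\sqrt{\ell(0)}$. The Lipschitz property gives
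\[
\int\ell\psi\ \ge\ h^2-\int(2h|t|+t^2)\,|\psi(t)|\de t .
\]
So $h$ is bounded over these menus, and the associated pairs $(y_0,y_1)$ lie in a compact set on which $y_0\le t_-<t_+\le y_1$. The integral $\int T^2\psi$ is continuous in $(y_0,y_1)$, so it attains its minimum on that set. This proves the lemma.

For later use, take $b=0$ and $\lambda\in(1,2]$. Then $\{\psi<0\}\subseteq\{t:t\varphi(t)<1/2\}$, and the bound on $h$ is uniform in $\lambda$. So the minimizing gaps just constructed are uniformly bounded, and they satisfy $|a|\le r$.

\subsection{Proof of Lemma \ref{lem:partial}}

Let $H(a,r)$ be a minimizer with $r>0$. Write $y_0=a-r$, $y_1=a+r$, and $x=a-q$. Define
\begin{align*}
p_0&=G(a)-G(y_0), & d_0&=\E[a-Z\mid y_0<Z<a],\\
p_1&=G(y_1)-G(a), & d_1&=\E[Z-a\mid a<Z<y_1].
\end{align*}

\paragraph{First-order conditions} This step does not use symmetry. Each endpoint can be moved in either direction, so
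\begin{equation}\label{eq:ends}
\int_{y_0}^a(t-y_0)\psi(t)\de t=0=\int_a^{y_1}(y_1-t)\psi(t)\de t .
\end{equation}
Substitute $\psi=g-\lambda((t-q)g)'$ and integrate by parts to get
\begin{align}
p_0(r-d_0)&=\lambda\bigl[rx\,g(a)-p_0(x-d_0)\bigr],\label{eq:left}\\
p_1(r-d_1)&=\lambda\bigl[p_1(x+d_1)-rx\,g(a)\bigr].\label{eq:right}
\end{align}
The mean distortion is $m=p_1(r-d_1)-p_0(r-d_0)$. Subtracting \eqref{eq:left} from \eqref{eq:right} gives
\begin{equation}\label{eq:mean}
m=\lambda\left[\int_{y_0}^{y_1}(t-q)g(t)\de t-2rx\,g(a)\right].
\end{equation}
If we divide by $p_0$ and $p_1$ before subtracting, we get
\begin{equation}\label{eq:Q}
(1+\lambda)(d_1-d_0)=\lambda xQ,\qquad Q=r\,g(a)\left(\frac1{p_0}+\frac1{p_1}\right)-2 .
\end{equation}

\paragraph{Location of the gap} We first show that $Q>0$. Let $\sigma=-\varphi(a)$. Log-concavity gives $g(a+s)\le g(a)\exp(\sigma s)$ for all $s$. If $\sigma\ne0$, then
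\[
Q+2\ \ge\ \frac{\sigma r}{1-\exp(-\sigma r)}+\frac{\sigma r}{\exp(\sigma r)-1}=\sigma r\coth(\sigma r/2)>2 .
\]
If $\sigma=0$, then $p_0,p_1\le rg(a)$. Hence $Q\ge0$, with equality only if $g$ is constant on the gap. But in that case $\psi=(1-\lambda)g<0$ on the gap, contrary to \eqref{eq:ends}.

Next, $d_1$ and $d_0$ are the means of densities on $(0,r)$ that are proportional to $g(a+s)$ and $g(a-s)$. By symmetry, their likelihood ratio is proportional to $g(s+a)/g(s-a)$. By log-concavity, this ratio is nonincreasing in $s$ if $a\ge0$ and nondecreasing if $a\le0$. Hence $a(d_1-d_0)\le0$. Now \eqref{eq:Q} gives $a(a-q)\le0$, that is, $0\le a\le q$.

\paragraph{Mean decision} Since $b=\lambda q$, we can rewrite \eqref{eq:mean} as
\[
m+b=b\,(1-p_0-p_1)+\lambda\int_{y_0}^{y_1}t\,g(t)\de t+2\lambda r(q-a)g(a).
\]
The integral is nonnegative because $a\ge0$ and $g$ is symmetric. The last term is nonnegative because $a\le q$. Thus $m+b\ge b\,G(y_0)$.

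It remains to bound $y_0$. Since $x\le0$, equation \eqref{eq:left} gives $r\le(1+\lambda)d_0-\lambda x$. Therefore
\[
y_0\ \ge\ (1+\lambda)(a-d_0)-b .
\]
Since $a\ge0$,
\[
a-d_0=\E[Z\mid y_0<Z<a]\ge\E[Z\mid Z<a]\ge\E[Z\mid Z<0]=-\E|Z|\ge-1 .
\]
Hence $y_0\ge-1-\lambda-b$.

\subsection{Proof of Lemma \ref{lem:key}}

Fix $\lambda>1$. By Lemma~\ref{lem:one} and reflection, $\Lambda(\lambda,b)$ is finite for every real $b$. The function $\Lambda(\lambda,b)-b^2$ is an infimum of affine functions of $b$, so it is concave and locally Lipschitz. Wherever it is differentiable, its derivative is $2m$, evaluated at any minimizer. Integrating the bound in Lemma~\ref{lem:partial} gives
\[
\Lambda(\lambda,b)\ge\Lambda(\lambda,0)+\Gamma(\lambda,b).
\]
At $b=0$, Lemma~\ref{lem:partial} gives $a=0$. So for every menu,
\begin{equation}\label{eq:lag}
J+2bm+b^2-2\lambda\kappa\ \ge\ \min_{\rho\ge0}\,\{J_\rho-2\lambda\kappa_\rho\}+\Gamma(\lambda,b).
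\end{equation}
Since $\E|Z|\le1$, we have $J_\rho\ge(\rho-1)_+^2$ and $0\le\kappa_\rho\le\rho$. The minimum in \eqref{eq:lag} is therefore a finite concave function of $\lambda\in\R$, and so it is continuous. Letting $\lambda\downarrow1$ extends \eqref{eq:lag} to $\lambda=1$.

Conditional on $|Z|<\rho$, the variable $|Z|/\rho$ has a density on $(0,1)$ proportional to $g(\rho s)$. Its mean is $1/(1+\lambda_\rho)$. This density is nonincreasing, so $\lambda_\rho\ge1$. If $\rho'>\rho$, then $\rho'\varphi(\rho's)\ge\rho\varphi(\rho s)$, so $g(\rho's)/g(\rho s)$ is nonincreasing in $s$. Hence $\lambda_{\rho'}\ge\lambda_\rho$. Finally,
\[
\frac{\mathrm d}{\mathrm d\rho}\,(J_\rho-2\lambda\kappa_\rho)=2\,(\lambda_\rho-\lambda)\,\E\bigl[|Z|\,\mathbf 1\{|Z|<\rho\}\bigr].
\]
So when $\lambda=\lambda_r$, the minimum in \eqref{eq:lag} is attained at $\rho=r$.

\subsection{Proof of Theorem \ref{thm:ally}}

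The function $r\mapsto\kappa_r$ is continuous and strictly increasing from $0$ to $\infty$.

\paragraph{Removing full support} We claim that for every symmetric log-concave $g$, every menu, and every $b\ge0$,
\begin{equation}\label{eq:primal}
\kappa=\kappa_r>0\quad\Longrightarrow\quad J+2bm+b^2\ge J_r .
\end{equation}
Let $Z_n=(Z+\xi/n)/\sqrt{1+n^{-2}}$, where $\xi$ is an independent standard normal variable. Each $Z_n$ has unit variance and a positive, symmetric, log-concave density. The statistics of any fixed menu under $Z_n$ converge to its statistics under $Z$. This follows from dominated convergence, since $w$ is continuous outside a countable set and $|w|\le\sqrt\ell$ grows at most linearly. Fix $r'<r$. For large $n$, the menu has a larger incentive than $H(0,r')$ under $Z_n$. Apply Lemma~\ref{lem:key} to $Z_n$, drop the last two terms, and let $n\to\infty$. We get $J+2bm+b^2\ge J_{r'}$. Now let $r'\uparrow r$.

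\paragraph{Parts 1 and 2} Let $V^*$ be the maximum in part 1. By Lemma~\ref{lem:centered}, a centered set achieves $V^*$ with an unbiased agent. Also $V^*\ge e_0>0$.

By reflection, we may take $\beta\ge0$. Consider a menu and an optimal effort $e$ that give $U>0$. Then $e>0$, condition \eqref{eq:foc} holds, and $U=e(1-L)$, where
\[
L=J+2bm+b^2=\E\bigl[(w(Z)+b)^2+v(Z)\bigr]\in[0,1).
\]
There are two cases.
\begin{enumerate}
\item If $\kappa>0$, choose $r$ with $\kappa_r=\kappa$. By \eqref{eq:primal}, $J_r\le L<1$. Since $J_r\ge(r-1)_+^2$, we have $r<2$. Since $e=\hat e(1+\kappa_r)$, we get $U\le e(1-J_r)\le V^*$.
\item If $\kappa\le0$, then $e\le e_0$, so $U\le(1-L)V^*\le V^*$.
\end{enumerate}
Thus $\bar V(\beta)\le V^*\le V(0)$ for every $\beta$, including $\beta=0$.

\paragraph{Part 3} Let $g$ be positive and $\beta>0$. Set $\gamma=\Gamma(\lambda_2,\beta)$, where $\lambda_2$ is the value of $\lambda_r$ at $r=2$. Then
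\[
0<\gamma\le\int_0^\infty2sG(-s)\de s=\tfrac12 .
\]
Since $b\ge\beta$, we have $\Gamma(\lambda_r,b)\ge\gamma$ for all $r\le2$.

In the first case above, Lemma~\ref{lem:key} gives $L\ge J_r+\gamma$. Hence
\[
U\le e(1-J_r-\gamma)\le(1-\gamma)\,e(1-J_r)\le(1-\gamma)V^* .
\]
In the second case, Lemma~\ref{lem:key} with $r=0$ gives $L\ge2\kappa+\gamma$. By the Cauchy--Schwarz inequality, $\kappa=\E[Z(w(Z)+b)]\ge-\sqrt L$. Hence $3\sqrt L\ge L+2\sqrt L\ge\gamma$. The value $\delta=\gamma^2/9$ works in both cases.

\subsection{Proof of Theorem \ref{thm:skew}}

For each $h>0$, the set $\{g>h\}$ is, up to a null set, either empty or a bounded interval with endpoints $A\le t^*\le B$. For any menu,
\[
\int_A^B\bigl[\ell(t)+(t-t^*)\ell'(t)\bigr]\de t=(B-t^*)\ell(B)+(t^*-A)\ell(A)\ge0 .
\]
Integrating over $h$ gives $\E[\ell(Z)+(Z-t^*)\ell'(Z)]\ge0$. Equivalently,
\begin{equation}\label{eq:uni}
2\kappa-J\le-2|t^*|\,m .
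\end{equation}

Consider a delegation set $D$ that induces an unbiased agent to choose $e>0$. It gives the principal $U_0=e(1-J)$. Suppose that $U_0>e_0$. Then $e\ge U_0>e_0$ and $J<1$. The elasticity bound gives $c'(e)\ge\sqrt{e/e_0}$. So by \eqref{eq:foc},
\[
U_0\le e_0(1+\kappa)^2(1-J)\le e_0\exp(2\kappa-J).
\]
Combining this with \eqref{eq:uni} and $e\ge U_0$, we obtain
\begin{equation}\label{eq:neg}
-2\sqrt e\,m\ \ge\ \frac{\sqrt{U_0}}{|t^*|}\log\frac{U_0}{e_0}\ >\ 0 .
\end{equation}

Now offer $\beta+D$ to an agent with bias $\beta$. The same effort is optimal, and by \eqref{eq:U} the principal gets
\[
U=U_0-2\beta\sqrt e\,m-\beta^2 .
\]
For $\beta>0$, apply \eqref{eq:neg} along a sequence of sets with $U_0\to V(0)$. This gives $V(\beta)\ge V(0)+\beta\bar\beta-\beta^2$.

Next let $\beta\in(-1,0)$. Every delegation set has the form $\beta+D$, and we may ignore outcomes with zero effort. If $U_0>e_0$, then \eqref{eq:neg} gives $U\le V(0)-\beta^2$. If $U_0\le e_0$, then we use $em^2\le eJ\le1-U_0$ to get
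\[
U\le U_0+2|\beta|\sqrt{1-U_0}\le U_0+|\beta|(2-U_0)\le e_0+2|\beta| .
\]
Both bounds are below $V(0)$ when $2|\beta|<V(0)-e_0$.

\subsection{Proof of Theorem \ref{thm:iff}}

Sufficiency follows from Theorem~\ref{thm:ally}. For necessity, suppose that $g$ is not symmetric. An analytic density is not constant on any interval. Since $g$ is also log-concave, it is positive on $\R$ and has a unique mode $t^*$, and $g'$ vanishes only there.

If $t^*\ne0$, then by reflection we may assume $t^*<0$. For $t\in(t^*,0)$ we have $tg'(t)>0$. Use the cost function \eqref{eq:cK}. As $K\to\infty$, we have $e_0\to0$ and $\eta(e_0)\to2$. So for large $K$, Lemma~\ref{lem:small} and Theorem~\ref{thm:skew} show that some bias strictly helps.

Assume from now on that $t^*=0$. For $\lambda\in(1,2]$ and $b=0$, let $H(a_\lambda,r_\lambda)$ be the minimizer of \eqref{eq:aux} constructed in Section~\ref{sec:one}. These gaps are uniformly bounded, with $r_\lambda>0$ and $|a_\lambda|\le r_\lambda$. Each satisfies $\int\ell\psi\le0$. As $\lambda\downarrow1$, the weight $\psi$ converges locally uniformly to $-tg'(t)$, which is positive for $t\ne0$. Hence $r_\lambda\to0$.

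\paragraph{Small optimal gaps have a mean distortion} We claim that $m(a_\lambda,r_\lambda)\ne0$ for all $\lambda$ close to $1$. Suppose instead that it vanishes along a sequence $\lambda_j\downarrow1$, with gaps $(a_j,r_j)$.

In the notation of the proof of Lemma~\ref{lem:partial}, differentiating \eqref{eq:mar} gives
\[
\partial_am=p_0+p_1-2rg(a),\qquad\partial_rm=p_1-p_0 .
\]
We also have $\int_{y_0}^{y_1}tg(t)\de t=a(p_0+p_1)+r(p_1-p_0)-m$. Equation \eqref{eq:mean} was derived without symmetry. With $q=0$ and $m=0$, it gives
\begin{equation}\label{eq:ray}
a\,\partial_am+r\,\partial_rm=0\qquad\text{at each }(a_j,r_j).
\end{equation}

Write $g(t)=g(0)-t^{2n}h(t)$, where $n\ge1$ is an integer, $h$ is analytic, and $h(0)>0$. Then $m(ur,r)=r^{2n+2}N(u,r)$, where
\[
N(u,r)=-\int_0^1(1-s)\Bigl[(u+s)^{2n}h\bigl(r(u+s)\bigr)-(u-s)^{2n}h\bigl(r(u-s)\bigr)\Bigr]\de s .
\]
The function $N$ is analytic near $[-1,1]\times\{0\}$. Moreover, $N(u,0)$ vanishes only at $u=0$, and $\partial_uN(0,0)<0$. By the analytic implicit function theorem, the zeros of $N$ near the origin form the graph $u=X(r)$ of an analytic function with $X(0)=0$.

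Let $u_j=a_j/r_j\in[-1,1]$. Since $N(u_j,r_j)=0$ and $r_j\to0$, we have $u_j\to0$. So $u_j=X(r_j)$ for large $j$. Equation \eqref{eq:ray} says that $\partial_rN(u_j,r_j)=0$, and hence $X'(r_j)=0$. The zeros of the analytic function $X'$ accumulate at $0$, so $X$ is identically zero near $0$. That is, $m(0,r)=0$ for all small $r>0$. Differentiating \eqref{eq:mar} twice in $r$ gives $g(r)=g(-r)$ for all small $r$, and hence for all $r$ by analyticity. This contradiction proves the claim.

\paragraph{A cost function for which the gap is optimal} Take $\lambda$ close to $1$, and let $J$, $m$, and $\kappa$ be the statistics of $H(a_\lambda,r_\lambda)$. They tend to zero as $\lambda\downarrow1$. Choose a cost function with
\[
c'(e)\ \ge\ 1+\kappa+\frac{(1-J)(2e-1)}{2\lambda}\qquad\text{for }e\ge\tfrac14,
\]
with equality on $[\tfrac14,\tfrac34]$. This is possible because the right side is positive and strictly increasing.

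Consider any delegation set for an unbiased agent. Suppose that it induces $e\ge\frac14$ and that its normalization has loss $\tilde J$ and incentive $\tilde\kappa$. Since $H(a_\lambda,r_\lambda)$ solves \eqref{eq:aux}, condition \eqref{eq:foc} gives
\[
\tilde J\ge J+2\lambda(\tilde\kappa-\kappa)\ge J+(1-J)(2e-1).
\]
Hence $U\le2e(1-e)(1-J)\le(1-J)/2$. If instead $e<\frac14$, then $U\le\frac14<(1-J)/2$. So $V(0)\le(1-J)/2$.

Now offer $D=\sqrt{1/2}\,H(a_\lambda,r_\lambda)$. We check that $e=\frac12$ is globally optimal for the agent. His payoff is $e-P(e)-c(e)$, where $P(e)\in[0,r_\lambda^2]$ is his expected loss from the gap. For $e>0$, $P(e)$ is the integral of the loss function of $D$ against the smooth density $g(x/\sqrt e)/\sqrt e$. So as $\lambda\downarrow1$, we have $P''\to0$ and $c''\to1$ uniformly on $[\frac14,\frac34]$. The payoff is therefore strictly concave on this interval. It is stationary at $\frac12$ because $c'(\frac12)=1+\kappa$. On the same interval, $1-c'(e)$ converges uniformly to $\frac12-e$. Hence the concave function $e-c(e)$ is lower everywhere outside the interval than at $\frac12$, by at least $\frac1{32}-o(1)$. This exceeds $r_\lambda^2$ when $\lambda$ is close to $1$.

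Thus $D$ attains $V(0)=(1-J)/2$, and $m\ne0$. By \eqref{eq:U}, offering $\beta+D$ to an agent with bias $\beta=-m/\sqrt2$ yields $V(0)+m^2/2>V(0)$.

\subsection{Proof of Proposition \ref{prop:peak}}

For $0<|t|<S$, we have $1+tg'(t)/g(t)=k$. So Lemma~\ref{lem:small} gives $V(0)>e_0$. Since $(tg)'=kg$, integration by parts gives, for every menu,
\[
kJ-2\kappa=\frac k2\,\bigl[\ell(-S)+\ell(S)\bigr]\ge0 .
\]
In particular, $kJ_r=2\kappa_r$ for $r\le S$. Since $\E|Z|=kS/(k+1)<S/2$, we also have $J_S=S^2-2S\E|Z|+1>1$.

Consider a set that gives the principal more than $e_0$ with an unbiased agent. Its normalization has $\kappa>0$ and $J<1$, so $\kappa<k/2<\kappa_S$. Hence $\kappa=\kappa_r$ for some $r\in(0,S)$, and $J_r=2\kappa/k\le J$. By Lemma~\ref{lem:centered},
\[
V(0)=\max_{0\le r\le S}\ (1-J_r)\,\hat e(1+\kappa_r).
\]
Let $r$ be a maximizer. Then $0<r<S$. Let $e=\hat e(1+\kappa_r)$.

For small $a>0$, choose $\rho(a)$ so that $H(a,\rho(a))$ has loss $J_r$. The loss is continuous in the center and the radius and strictly increasing in the radius, so $\rho(a)$ exists and tends to $r$ as $a\downarrow0$. Offer $D_a=\sqrt e\,H(a,\rho(a))$.

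There is a fixed neighborhood of $e$ such that, for all $e'$ in it and all small $a$, the gap of $D_a$ lies inside the support of $\sqrt{e'}Z$. By the homogeneity of $g$, the agent's expected loss from the gap at such an effort $e'$ is $eJ_r\,(e/e')^{k/2}$. This is the same as under the centered set. Outside the neighborhood, his payoff under the centered set is bounded away from its maximum, by strict concavity. His payoff under $D_a$ converges uniformly to that payoff as $a\downarrow0$. So for small $a$, the set $D_a$ induces effort $e$ and attains $V(0)$.

Since $k<1$, we have $g(a+s)<g(a-s)$ for almost every $s\in(0,\rho(a))$. By \eqref{eq:mar}, the mean distortion is strictly negative. By \eqref{eq:U}, $V(\beta)>V(0)$ for all small $\beta>0$. Reflection gives the same conclusion for small $\beta<0$.

\end{document}
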